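# On the pseudo-coderivative criterion and finite determinacy of feasible sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benko and Mehlitz introduced a directional pseudo-coderivative of order $\gamma\geq1$ and proved that triviality of its kernel is sufficient for metric pseudo-subregularity. We ask which property this criterion characterizes. For constraints $g(x)\in D$ with a closed, convex, subanalytic set $D$, it holds with integer order $r$ in all directions if and only if the Taylor polynomial of $g$ of degree $r$ determines the feasible set up to a local homeomorphism. This follows from two results which are valid for every closed, convex set and every real order. Under the criterion, the effect of a flat perturbation is undone by a homeomorphism of the ambient space which is tangent to the identity. Otherwise, some flat perturbation has a feasible set which cannot be triangulated. Thus, the theorem of Kuo, Bochnak, and Łojasiewicz on sufficiency of jets extends from equations to inequality and conic constraints. For $\gamma:=2$ and arbitrary closed, convex cones, we compute the pseudo-coderivative exactly, without a qualification condition. This gives a necessary and sufficient test for second-order determinacy in terms of 2-regularity, which covers nonlinear semidefinite constraints.

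**MSC:** 49J53, 58K40, 90C22, 90C30, 90C31

## 1 Introduction

The local analysis of a constraint system $g(x)\in D$ usually starts by replacing $g$ with its linearization, and constraint qualifications justify this step. At a degenerate point, the linearization may say little about the feasible set, so one keeps further terms of the Taylor expansion. This is the idea behind 2-regularity, see [Avakov 1985, Arutyunov et al. 2008], and behind higher-order covering theorems, see [Roubal 2026] for a recent contribution. Such results give sufficient conditions for error bounds, for covering, or for the existence of tangent directions. They do not tell when the remaining terms can be dropped without changing the shape of the feasible set.

Gfrerer [2014] carried 2-regularity over to set-valued mappings by means of metric pseudo-(sub)regularity, and characterized directional pseudo-regularity by the kernel of a pseudo-coderivative. Benko and Mehlitz [2024] modified this derivative by evaluating normals much closer to the reference value. Their kernel condition is milder than Gfrerer's, and it drives their mixed-order optimality conditions. However, it appears there only as a sufficient condition.

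In this paper, we ask what the criterion of Benko and Mehlitz characterizes. The answer, given in Theorem 4.1, is *finite determinacy of the feasible set*. For convex, subanalytic $D$, the criterion of order $r$ holds exactly if all $C^r$ constraint functions sharing the Taylor polynomial of degree $r$ with $g$ have locally homeomorphic feasible sets.

Two special cases are classical. For $D:=\{0\}$, the criterion turns out to be the condition by which Kuo [1972] characterized the so-called v-sufficient jets, following the results of [Kuo 1969, Kuiper 1972, Bochnak and Łojasiewicz 1971] on scalar functions. A recent account is [Bekka and Koike 2017]. For finitely many equalities and inequalities, Guddat et al. [1986] characterized topological stability of compact feasible sets by the Mangasarian–Fromovitz condition, and Matsumoto et al. [1991] studied determinacy of order one. No novelty is claimed in these cases.

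Higher-order results for sets other than a point concern stronger properties, namely, determinacy relative to strata, see [Trotman and Wilson 1999], or determinacy of nonlinear programming constraints up to smooth coordinate changes, see [Hamada et al. 2024, 2025]. Our criterion involves only the normal cones to $D$. It allows $g$ to be nontransversal to the faces of $D$ along the whole boundary of the feasible set, and smooth determinacy may fail at every order, see Example 4.4. To the best of our knowledge, no characterization of topological determinacy of order $r\geq2$ was available even for finitely many inequalities.

Section 2 collects preliminaries. The two main constructions are carried out in Section 3, for arbitrary closed, convex $D$ and real $\gamma\geq1$. Theorem 3.4 shows that flat perturbations do not change the feasible set, up to an ambient homeomorphism, if the criterion holds. Its proof combines Kuo's vector field with a smoothing of the boundary in the spirit of Guddat et al. [1986]. The smoothing must respect estimates which degenerate at the reference point, and $D$ need not admit a stratification. Theorem 3.7 shows that failure of the criterion produces feasible sets which cannot be triangulated. As in [Bochnak and Łojasiewicz 1971], we create singularities along a sequence of points. Since the Morse lemma is unavailable at the boundary of $D$, we detect them by a linking argument.

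In Section 4, we deduce the characterization and show that neither convexity nor subanalyticity can be omitted. Section 5 treats order two. There, the upper estimate of [Benko and Mehlitz 2024, Theorem 3.5], which needs polyhedrality, is complemented by an exact formula for all closed, convex cones. It follows that 2-regularity in suitable directions is necessary and sufficient for second-order determinacy.

## 2 Notation and preliminaries

We mainly follow [Rockafellar and Wets 1998, Benko and Mehlitz 2024].

### 2.1 Basic notation

Let $\mathbb X$ and $\mathbb Y$ be Euclidean spaces. We write $\mathbb S_{\mathbb X}$ for the unit sphere, $\mathbb B_\varepsilon(x)$ for closed balls, $K^\circ$ for the polar of a cone $K$, and $A^*$ for the adjoint of a linear operator $A$. The regular and limiting normal cones are denoted by $\widehat{\mathcal N}$ and $\mathcal N$. They are empty at points outside the underlying set. By $\partial^c$ we denote Clarke's subdifferential. *Smooth* means $C^\infty$.

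Except in Example 4.5, the set $D\subset\mathbb Y$ is nonempty, closed, and convex. The reference point is the origin of $\mathbb X$. A *constraint function* is a continuous $\mathbb Y$-valued function $g$, defined near $0$, which satisfies $g(0)\in D$ and is $C^2$ away from $0$. We set
$$\Phi_g(x):=g(x)-D,\qquad \mathcal F_g:=g^{-1}(D).$$
A point $x\in\mathcal F_g$ is *degenerate* if $\mathcal N_D(g(x))\cap\ker\nabla g(x)^*\neq\{0\}$, i.e., if Robinson's constraint qualification fails at $x$.

Let $\gamma\geq1$. A function $h$ with $h(0)=0$ is *$\gamma$-flat* if it is $C^2$ away from $0$ and
$$\|\nabla^jh(x)\|=o(\|x\|^{\gamma-j})\quad\text{as }x\to0 \tag{2.1}$$
for $j=0,1$. It is *strongly $\gamma$-flat* if it is smooth away from $0$ and (2.1) holds for all $j\geq0$. For an integer $r$, a strongly $r$-flat function is $C^r$, and its Taylor polynomial of degree $r$ at $0$ vanishes.

### 2.2 Pseudo-coderivatives and pseudo-subregularity

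The following notion is taken from [Benko and Mehlitz 2024, Definition 2.11(b)].

**Definition 2.1.** Let $\Phi\colon\mathbb X\rightrightarrows\mathbb Y$ have a locally closed graph around $(0,0)\in\operatorname{gph}\Phi$, and fix $\gamma\geq1$ and $(u,v)\in\mathbb S_{\mathbb X}\times\mathbb Y$. The *pseudo-coderivative* $D^*_\gamma\Phi((0,0);(u,v))$ maps $y^*\in\mathbb Y$ to the set of those $x^*\in\mathbb X$ for which there are sequences $0\neq x_k\to0$, $v_k\to v$, $x_k^*\to x^*$, and $y_k^*\to y^*$ with $x_k/\|x_k\|\to u$ and
$$\bigl(x_k^*,-\|x_k\|^{1-\gamma}y_k^*\bigr)\in\widehat{\mathcal N}_{\operatorname{gph}\Phi}\bigl(x_k,\|x_k\|^\gamma v_k\bigr).$$

The criterion we are interested in is
$$\forall u\in\mathbb S_{\mathbb X}\colon\quad\ker D^*_\gamma\Phi_g((0,0);(u,0))\subset\{0\}. \tag{K$_\gamma$}$$
By [Benko and Mehlitz 2024, Lemma 2.16] and compactness of $\mathbb S_{\mathbb X}$, it implies that $\Phi_g$ is *metrically pseudo-subregular of order $\gamma$* at $(0,0)$. This means that, for some $\kappa>0$ and all $x$ near $0$,
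$$\|x\|^{\gamma-1}\operatorname{dist}(x,\mathcal F_g)\leq\kappa\operatorname{dist}(g(x),D). \tag{2.2}$$
For $(x,y)\in\operatorname{gph}\Phi_g$ with $x\neq0$, [Rockafellar and Wets 1998, Exercise 6.7] gives
$$\widehat{\mathcal N}_{\operatorname{gph}\Phi_g}(x,y)=\{(\nabla g(x)^*\lambda,-\lambda)\mid\lambda\in\mathcal N_D(g(x)-y)\}. \tag{2.3}$$

### 2.3 Fundamentals of local topology

Let $F,F'\subset\mathbb X$ contain $0$. They are *locally homeomorphic* if some relatively open neighborhoods of $0$ in $F$ and $F'$ are homeomorphic via a map fixing $0$. They are *strongly equivalent* if there is a homeomorphism $\sigma\colon U\to U'$ between open neighborhoods of $0$ in $\mathbb X$ such that
$$\sigma(F\cap U)=F'\cap U',\qquad\sigma(x)=x+o(\|x\|).$$
Both are equivalence relations.

The set $F$ is *triangulable at $0$* if some relatively open neighborhood of $0$ in $F$ is homeomorphic to an open subset of a finite simplicial complex. Closed, convex sets have this property. So do sets which are closed and subanalytic near $0$, since compact subanalytic sets can be triangulated, see [Hardt 1976].

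We use singular homology with integer coefficients. A point $w\in F$ is *exceptional* if the local homology $H_*(F,F\setminus\{w\})$ is not isomorphic to the one at any other point of $F$ near $w$. Isolated points are exceptional.

For sets $F^-\subset F^+$, a *handle* consists of a point $w\in F^+\setminus F^-$ and a $j$-chain $\mathfrak c$ in $F^+$, $j\geq1$, such that $\partial\mathfrak c$ lies in $F^-$ and the class of $\mathfrak c$ in $H_j(F^+,F^+\setminus\{w\})$ is nonzero. By excision, this can be checked in any open set containing $w$ and the support of $\mathfrak c$.

**Lemma 2.2.** Let $0\in F^-\subset F^+\subset\mathbb X$. Each of the following conditions implies that $F^-$ or $F^+$ is not triangulable at $0$.

(a) Nonzero exceptional points of $F^+$ accumulate at $0$.

(b) Each neighborhood of $0$ contains a handle.

*Proof.* In a simplicial complex, local homology is constant on open simplices, so exceptional points are vertices. This settles (a).

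Suppose that (b) holds and both sets are triangulable at $0$. Choose contractible, relatively open neighborhoods $U^\pm$ of $0$ in $F^\pm$ with $U^-\subset U^+$. Choose a handle $(w,\mathfrak c)$ with $\mathfrak c$ in $U^+$ and $\partial\mathfrak c$ in $U^-$. Then $\partial\mathfrak c=\partial\mathfrak c'$ for a chain $\mathfrak c'$ in $U^-$, and the cycle $\mathfrak c-\mathfrak c'$ bounds in $U^+$. As $\mathfrak c'$ avoids $w$, the class of $\mathfrak c$ vanishes, a contradiction. ∎

## 3 Flat perturbations of constraint mappings

After a translation, the origin of $\mathbb Y$ lies in the relative interior of $D$. Throughout the section, we can therefore write
$$\mathbb Y=\mathbb Y_1\times\mathbb Y_2,\qquad D=\{0\}\times D_2,\qquad\mathbb B_\beta(0)\subset D_2$$
for some $\beta\in(0,1]$, where either factor of $\mathbb Y$ may be trivial. Functions are split accordingly, $g=(g_1,g_2)$. Let $\rho(y):=\inf\{s>0\mid y\in sD_2\}$ be the gauge of $D_2$. It is finite and sublinear, and $D_2=\{\rho\leq1\}$.

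### 3.1 A quantitative form of the criterion

For $D:=\{0\}$, statement (c) below is Kuo's condition.

**Lemma 3.1.** For a constraint function $g$ and $\gamma\geq1$, the following statements are equivalent.

(a) Condition (K$_\gamma$) holds.

(b) There are no sequences $0\neq x_k\to0$, $z_k\in D$, and $\lambda_k\in\mathcal N_D(z_k)\cap\mathbb S_{\mathbb Y}$ with
$$\|g(x_k)-z_k\|=o(\|x_k\|^\gamma),\qquad\|\nabla g(x_k)^*\lambda_k\|=o(\|x_k\|^{\gamma-1}). \tag{3.1}$$

(c) There is $c>0$ such that, for all $0<\|x\|\leq c$, $z\in D$, and $\lambda\in\mathcal N_D(z)$,
$$\|g(x)-z\|\leq c\|x\|^\gamma\quad\Longrightarrow\quad\|\nabla g(x)^*\lambda\|\geq c\|x\|^{\gamma-1}\|\lambda\|. \tag{3.2}$$

If they hold and $h$ is $\gamma$-flat, then all functions $g+th$, $t\in[0,1]$, satisfy (c) with a common constant.

*Proof.* By (2.3), the inclusion in Definition 2.1 says
$$y_k^*\in\mathcal N_D(g(x_k)-\|x_k\|^\gamma v_k),\qquad x_k^*=\|x_k\|^{1-\gamma}\nabla g(x_k)^*y_k^*.$$
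Hence, (a) and (b) are equivalent by compactness of the unit spheres. Sequences as in (b) violate (c) for each $c$, and violations of (c) for $c:=1/k$ provide such sequences. For the last claim, take $c'\leq c/2$ so small that $\|\nabla^jh(x)\|\leq(c/2)\|x\|^{\gamma-j}$ for $j=0,1$ and $0<\|x\|\leq c'$. ∎

### 3.2 Feasible sets in the presence of the criterion

Estimate (3.2) controls the normals at one point of $D$, but not convex combinations of normals at different points. We therefore describe $D_2$ by the function
$$\psi(y):=\operatorname{dist}(y,D_2)+\min(\rho(y)-1,0),$$
whose subgradients at a given point are all normal at one and the same point of $D_2$. Clearly, $\psi$ is Lipschitz continuous and $D_2=\{\psi\leq0\}$. On $\{\psi>0\}$, it has a locally Lipschitz gradient of norm one. The next lemma is proved in Appendix A.

**Lemma 3.2.** For each $y\in\mathbb Y_2$ with $|\psi(y)|\leq1/2$, there is $z\in D_2$ such that
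$$\|y-z\|\leq(1+2\|y\|)|\psi(y)|,\qquad\partial^c\psi(y)\subset\{\xi\in\mathcal N_{D_2}(z)\mid\langle\xi,z\rangle\geq\beta\}.$$

Given a $\gamma$-flat function $h$, $t\in[0,1]$, and $x\neq0$, we set
$$g^t:=g+th,\qquad\mu(x):=\|x\|^{\gamma+1},\qquad G_t(x):=\frac{g_1^t(x)}{\mu(x)},\qquad\theta_t(x):=\frac{\psi(g_2^t(x))}{\mu(x)}.$$

**Lemma 3.3.** Let (K$_\gamma$) hold. Then there are $\varepsilon,\kappa>0$ such that, whenever $t\in[0,1]$, $0<\|x\|<\varepsilon$, $\|G_t(x)\|<2$, and $\theta_t(x)<3$, we have
$$\forall\lambda\in\mathbb Y_1\colon\quad\|\lambda\|\leq\kappa\|x\|^2\|\nabla G_t(x)^*\lambda\|. \tag{3.3}$$
If, in addition, $\theta_t(x)>-2$, then all $\lambda\in\mathbb Y_1$, $s\in\mathbb R$, and $\eta\in\partial^c\theta_t(x)$ satisfy
$$\|\lambda\|+|s|\leq\kappa\|x\|^2\|\nabla G_t(x)^*\lambda+s\eta\|. \tag{3.4}$$

*Proof.* For (3.4), we may assume $s\geq0$ by changing the sign of $(\lambda,s)$. By the chain and product rules [Clarke 1983, Theorem 2.3.10, Proposition 2.3.13], there is $\xi\in\partial^c\psi(g_2^t(x))$ with
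$$\mu(x)\bigl(\nabla G_t(x)^*\lambda+s\eta\bigr)=\nabla g^t(x)^*(\lambda,s\xi)-(\gamma+1)\bigl(\langle\lambda,G_t(x)\rangle+s\theta_t(x)\bigr)\|x\|^{\gamma-1}x.$$
Let $z$ be associated with $g_2^t(x)$ by Lemma 3.2. Then $(\lambda,s\xi)\in\mathcal N_D(0,z)$. Uniformly in $t$, we have $\|g^t(x)-(0,z)\|=O(\|x\|^{\gamma+1})$, and $\|\xi\|\geq\beta/\|z\|$ stays away from zero.

By Lemma 3.1, the first term on the right has norm at least $c'\|x\|^{\gamma-1}(\|\lambda\|+s)$ for some $c'>0$ and all small $x$. The second term has norm at most $3(\gamma+1)\|x\|^\gamma(\|\lambda\|+s)$. Division by $\mu(x)$ yields (3.4). For (3.3), repeat the argument with $s:=0$ and with the projection $z$ of $g_2^t(x)$ onto $D_2$. ∎

**Theorem 3.4.** Let the constraint function $g$ satisfy (K$_\gamma$), and let $h$ be $\gamma$-flat. Then $\mathcal F_g$ and $\mathcal F_{g+h}$ are strongly equivalent.

*Proof.* We compare the sets
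$$\mathcal F_{g^t}=\{0\}\cup\{G_t=0,\ \theta_t\leq0\},\qquad\mathcal G_t:=\{0\}\cup\{G_t=0,\ \theta_t\leq1\}.$$
It suffices to show that $\mathcal F_{g^t}$ is strongly equivalent to $\mathcal G_t$ for each $t$, and that $\mathcal G_0$ is strongly equivalent to $\mathcal G_1$.

*Step 1: from $\mathcal F_{g^t}$ to $\mathcal G_t$.* Fix $t$ and drop it from the notation. Set
$$\Omega:=\{x\mid0<\|x\|<\varepsilon,\ \|G(x)\|<2,\ -2<\theta(x)<3\},$$
$$\mathcal H:=\{x\in\Omega\mid\|G(x)\|\leq1,\ -1\leq\theta(x)\leq2\}.$$
By (3.3), the orthogonal projector $\Pi(x)$ onto $\ker\nabla G(x)$ is $C^1$ on the open set $\Omega$. By (3.4) with $s:=1$, the compact, convex set $\Pi(x)\partial^c\theta(x)$ has distance at least $1/(\kappa\|x\|^2)$ from $0$. Let $w_x$ be its element of least norm, normalized to length one. Outer semicontinuity of $\partial^c\theta$ gives
$$\langle\eta,\Pi(x')w_x\rangle\geq\frac1{2\kappa\|x'\|^2}$$
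for all $x'$ near $x$ and all $\eta\in\partial^c\theta(x')$. Gluing the fields $\Pi(\cdot)w_x$ by a smooth partition of unity, we obtain a $C^1$ field $V$ on $\Omega$ with
$$\|V(x)\|\leq1,\qquad\nabla G(x)V(x)=0,\qquad\langle\eta,V(x)\rangle\geq\frac1{2\kappa\|x\|^2}\quad\text{for all }\eta\in\partial^c\theta(x).$$

Let $x\in\mathcal H$ be small and $a\in[-1,2]$. Along the trajectory of $V$ through $x$, the function $G$ is constant. Within $\mathbb B_{\|x\|/2}(x)$, the function $\theta$ increases along it at a rate of at least $1/(8\kappa\|x\|^2)$. Since $\mathcal H\cap\mathbb B_{\|x\|/2}(x)$ is a compact subset of $\Omega$, the trajectory reaches the level $\theta=a$, forward or backward, within time $24\kappa\|x\|^2<\|x\|/2$.

Let $\Gamma(x,a)\in\mathcal H$ be the unique point where this happens. Strict monotonicity of $\theta$ and continuous dependence on initial data show that $\Gamma$ is continuous. Moreover,
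$$\|\Gamma(x,a)-x\|\leq24\kappa\|x\|^2,\qquad\Gamma(x,\theta(x))=x,\qquad\Gamma(\Gamma(x,a),b)=\Gamma(x,b).$$

For $p\in[0,1]$, let $\chi_p$ be the increasing homeomorphism of $[-1,2]$ which is affine on $[-1,0]$ and on $[0,2]$ and satisfies $\chi_p(0)=1-p$. Define
$$\sigma(x):=\Gamma\bigl(x,\chi_{\|G(x)\|}(\theta(x))\bigr)\ \text{ for }x\in\mathcal H,\qquad\sigma(x):=x\ \text{ otherwise}.$$
At small nonzero boundary points of $\mathcal H$, we have $\|G\|=1$ or $\theta\in\{-1,2\}$, and both formulas agree. Thus, $\sigma$ is continuous near $0$, and $\sigma(x)=x+O(\|x\|^2)$. Using $\chi_p^{-1}$ instead of $\chi_p$ gives a continuous inverse. As $\chi_0([-1,0])=[-1,1]$, the map $\sigma$ locally carries $\mathcal F_{g^t}$ onto $\mathcal G_t$.

*Step 2: from $\mathcal G_0$ to $\mathcal G_1$.* We work with $0<\|x\|<\varepsilon$ and $t\in[0,1]$. Where $\|G_t(x)\|<2$ and $\theta_t(x)<3$, let $W_0(x,t)$ be the solution $w$ of least norm of
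$$\nabla G_t(x)w=-\partial_tG_t(x).$$
Where also $\theta_t(x)>0$, let $W_1(x,t)$ be the solution of least norm of this equation together with
$$\nabla\theta_t(x)w=-\partial_t\theta_t(x).$$
By Lemma 3.3, the operators of both systems are surjective. Their data are locally Lipschitz in $(x,t)$, and hence so are $W_0$ and $W_1$. The right-hand sides have norm at most $\|h(x)\|/\mu(x)$. Therefore,
$$\|W_i(x,t)\|\leq\kappa\|x\|^{1-\gamma}\|h(x)\|=o(\|x\|),\qquad i=0,1. \tag{3.5}$$

Take a Lipschitz function $\zeta\colon\mathbb R\to[0,1]$ which equals $1$ on $(-\infty,1/4]$ and $0$ on $[1/2,\infty)$. Set
$$W:=\zeta(\|G_t\|)\,\zeta(\theta_t-1)\bigl(\zeta(\theta_t)W_0+(1-\zeta(\theta_t))W_1\bigr),$$
where terms with a vanishing coefficient are read as zero. This field is locally Lipschitz and obeys the bound (3.5). By Gronwall's lemma, a solution of $\dot x=W(x,t)$ through a small nonzero point exists on $[0,1]$ and satisfies $\|x(t)-x(0)\|=o(\|x(0)\|)$. Hence, $x(0)\mapsto x(1)$, extended by $0\mapsto0$, is a local homeomorphism of the form $x+o(\|x\|)$. Its inverse is given by the backward flow.

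For such a solution, the set $I:=\{t\in[0,1]\mid x(t)\in\mathcal G_t\}$ is closed. Near $(x(t_0),t_0)$ with $t_0\in I$, the field $W$ is a convex combination of $W_0$ and $W_1$, so $G_t(x(t))$ is constant near $t_0$. If $\theta_{t_0}(x(t_0))=1$, then $W=W_1$ nearby, and $\theta_t(x(t))$ is constant near $t_0$ as well. Otherwise, it stays below $1$ by continuity. Thus, $I$ is also open in $[0,1]$. Consequently, $x(0)\in\mathcal G_0$ if and only if $x(1)\in\mathcal G_1$. ∎

### 3.3 Feasible sets in the absence of the criterion

The next lemma replaces the Morse lemma. It produces a local linking in the sense of critical point theory, cf. [Liu 1989]. Its proof can be found in Appendix A.

**Lemma 3.5.** Let $f$ be a real function near the origin of a Euclidean space $\mathbb E$ such that $f+L\|\cdot\|^2$ is convex for some $L>0$, $f(0)=0$, and $0\in\partial^cf(0)$. Then there are a quadratic polynomial $Q$ and a point $w\in\mathbb E$, both arbitrarily small, such that $\tilde f:=(f+Q)(w+\cdot)$ vanishes at $0$ and has the following property. There are an orthogonal decomposition $\mathbb E=\mathbb E_-\oplus\mathbb E_+$ and a continuous map $S$ from a neighborhood of $0$ in $\mathbb E_-$ to $\mathbb E$ with $S(0)=0$ such that all small nonzero $s_\pm\in\mathbb E_\pm$ satisfy
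$$\tilde f(s_+)>0,\qquad\tilde f(S(s_-))<0,\qquad\langle S(s_-),s_-\rangle>0. \tag{3.6}$$

We use it to turn a degenerate point into a topologically visible one.

**Lemma 3.6.** Let $g$ be smooth on an open set $U\subset\mathbb X$ containing a degenerate point $\hat x$, and let $k\in\mathbb N$. Then there are smooth functions $p^\pm$, compactly supported in $U$ and arbitrarily small in the $C^k$ norm, such that the sets
$$F^\pm:=\{x\in U\mid g(x)+p^\pm(x)\in D\}$$
satisfy $F^-\subset F^+$, and either $F^+$ has an exceptional point or the pair has a handle.

*Proof.* Fix a smooth function $\zeta\geq0$ with compact support in $U$ which equals $1$ near $\hat x$.

*Case 1: $\nabla g_1(\hat x)$ is not surjective.* We take $p^-=p^+$. Let $n:=\dim\mathbb X$ and $m:=\dim\mathbb Y_1$. Adding $\zeta$ times a small affine map, we achieve
$$g_1(\hat x)=0,\qquad g_2(\hat x)\in\operatorname{int}D_2,\qquad\operatorname{rank}\nabla g_1(\hat x)=\min(n,m-1).$$
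Near $\hat x$, the feasible set is now $\{g_1=0\}$. If $n<m$, then $\hat x$ is isolated in it.

Otherwise, in suitable coordinates, $g_1=(g',g'')$ with a submersion $g'$ into $\mathbb R^{m-1}$ and $\nabla g''(\hat x)=0$. Add $\tau\zeta\|\cdot-\hat x\|^2$ to $g''$ for small $\tau>0$. Then the restriction of $g''$ to the manifold $\{g'=0\}$ has a nondegenerate critical point at $\hat x$. By the Morse lemma, the feasible set near $\hat x$ is a single point or a cone over a product of two spheres. In the latter case, the local homology has total rank $3$ at $\hat x$ and total rank $1$ at all other nearby points. In any case, $\hat x$ is exceptional.

*Case 2: $\nabla g_1(\hat x)$ is surjective.* Pick a nonzero $(\lambda_1,\lambda_2)\in\mathcal N_D(g(\hat x))\cap\ker\nabla g(\hat x)^*$. Then $\lambda_2\neq0$. Hence, $\rho(g_2(\hat x))=1$, and $\xi:=\lambda_2/\langle\lambda_2,g_2(\hat x)\rangle$ belongs to $\partial\rho(g_2(\hat x))$.

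Let $\mathbb E:=\ker\nabla g_1(\hat x)$, and let $\pi(x)$ be the orthogonal projection of $x-\hat x$ onto $\mathbb E$. Near $\hat x$, the map $\pi$ is a chart of $\{g_1=0\}$. Denote its inverse by $\iota$ and set
$$f:=\rho\circ g_2\circ\iota-1.$$
This is the maximum of the smooth functions $\langle\xi',g_2\circ\iota\rangle-1$ over the compact set of all $\xi'\in\partial\rho(0)$. Thus, $f+L\|\cdot\|^2$ is convex near $0$ for large $L$. Furthermore, $f(0)=0$, and $\nabla g_2(\hat x)^*\xi\perp\mathbb E$ gives $0\in\partial^cf(0)$.

Apply Lemma 3.5 with $w$ so small that $\zeta=1$ near $\iota(w)$. For small $\tau>0$, set
$$q^+:=\zeta\cdot(Q\circ\pi),\qquad q^-:=q^++\tau\zeta,\qquad p^\pm:=\Bigl(0,\frac{q^\pm}{1-q^\pm}\,g_2\Bigr).$$
These perturbations are as small as we wish. By homogeneity of $\rho$,
$$F^\pm=\{x\in U\mid g_1(x)=0,\ \rho(g_2(x))-1+q^\pm(x)\leq0\},$$
so $F^-\subset F^+$. In the chart $\pi-w$ around $\iota(w)$, the sets $F^+$ and $F^-$ become $\{\tilde f\leq0\}$ and $\{\tilde f\leq-\tau\}$. If $\mathbb E_-=\{0\}$, then $\iota(w)$ is isolated in $F^+$.

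Otherwise, let $\Delta\subset\mathbb E_-$ be a small closed ball around $0$, and choose $\tau$ with $\tilde f\circ S\leq-\tau$ on $\partial\Delta$. Then $S|_\Delta$ defines a chain $\mathfrak c$ in $F^+$ with boundary in $F^-$. By the first inequality in (3.6), the orthogonal projection onto $\mathbb E_-$ sends small nonzero points of $\{\tilde f\leq0\}$ to nonzero points. By the third, its composition with $S$ is linearly homotopic to the inclusion, as a map of pairs $(\Delta,\partial\Delta)\to(\mathbb E_-,\mathbb E_-\setminus\{0\})$. Hence, the class of $\mathfrak c$ is mapped to a generator, and $(\iota(w),\mathfrak c)$ is a handle. ∎

**Theorem 3.7.** Let the constraint function $g$ be smooth away from $0$ and violate (K$_\gamma$). Then the following statements hold.

(a) For some strongly $\gamma$-flat $h$, the set $\mathcal F_{g+h}$ is not triangulable at $0$.

(b) For some strongly $\gamma$-flat $h$, the mapping $\Phi_{g+h}$ is not metrically pseudo-subregular of any order at $(0,0)$.

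*Proof.* Take sequences satisfying (3.1), and set $t_k:=\|x_k\|$. We may assume $t_{k+1}<t_k/4$, so that the balls $\mathbb B_{t_k/2}(x_k)$ are disjoint. Let $\zeta$ be smooth, supported in $\mathbb B_{1/2}(0)$, and equal to $1$ on $\mathbb B_{1/4}(0)$. With $\zeta_k(x):=\zeta((x-x_k)/t_k)$, define
$$h_0(x):=\sum_k\zeta_k(x)\bigl(z_k-g(x_k)-\langle\nabla g(x_k)^*\lambda_k,x-x_k\rangle\lambda_k\bigr).$$
By (3.1), the $j$-th derivative of the $k$-th summand is $o(t_k^{\gamma-j})$, so $h_0$ is strongly $\gamma$-flat. The function $\hat g:=g+h_0$ satisfies
$$\hat g(x_k)=z_k,\qquad\nabla\hat g(x_k)^*\lambda_k=0.$$
In particular, each $x_k$ is degenerate for $\hat g$. Let $U_k$ be the interior of $\mathbb B_{t_k/4}(x_k)$.

(a) Lemma 3.6 provides $p_k^\pm$, supported in $U_k$, with $C^k$ norm at most $t_k^{\gamma+1}$. The functions $h^\pm:=h_0+\sum_kp_k^\pm$ are strongly $\gamma$-flat, and $\mathcal F_{g+h^-}\subset\mathcal F_{g+h^+}$. Each $U_k$ contains an exceptional point of the larger set or a handle. One of these alternatives occurs infinitely often, so Lemma 2.2 applies.

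(b) Choose $L_k>0$ such that $\langle\lambda_k,\hat g(x)-z_k\rangle\geq-L_k\|x-x_k\|^2$ on $U_k$. Next, choose $\varepsilon_k\in(0,t_k^{\gamma+1}]$ so small that
$$\min\bigl(t_k/4,\sqrt{\varepsilon_k/L_k}\bigr)\geq\varepsilon_kt_k^{-k}.$$
Then $h:=h_0+\sum_k\varepsilon_k\zeta_k\lambda_k$ is strongly $\gamma$-flat. For $x\in U_k\cap\mathcal F_{g+h}$, convexity of $D$ yields
$$0\geq\langle\lambda_k,\hat g(x)+\varepsilon_k\lambda_k-z_k\rangle\geq\varepsilon_k-L_k\|x-x_k\|^2.$$
Thus, $\operatorname{dist}(x_k,\mathcal F_{g+h})\geq\varepsilon_kt_k^{-k}$, while $\operatorname{dist}((g+h)(x_k),D)\leq\varepsilon_k$. This contradicts (2.2) for every order. ∎

## 4 Finite determinacy of feasible sets

### 4.1 The characterization

Let $r\geq1$ be an integer, and let $g$ be a $C^r$ constraint function. An *$r$-realization* of $g$ is a $C^r$ constraint function with the same Taylor polynomial of degree $r$ at $0$. We call $\mathcal F_g$ *$r$-determined* if it is locally homeomorphic to $\mathcal F_{\tilde g}$ for each $r$-realization $\tilde g$. The standing requirement of being $C^2$ away from $0$ is a restriction only for $r=1$.

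**Theorem 4.1.** Let $g$ be a $C^r$ constraint function. If $r\geq2$, assume that the closed, convex set $D$ is subanalytic. Then the following statements are equivalent.

(a) For each $u\in\mathbb S_{\mathbb X}$, we have $\ker D_r^*\Phi_g((0,0);(u,0))\subset\{0\}$.

(b) For each $r$-realization $\tilde g$, the sets $\mathcal F_g$ and $\mathcal F_{\tilde g}$ are strongly equivalent.

(c) The set $\mathcal F_g$ is $r$-determined.

(d) For each $r$-realization $\tilde g$, the set $\mathcal F_{\tilde g}$ is triangulable at $0$.

(e) For each $r$-realization $\tilde g$, the mapping $\Phi_{\tilde g}$ is metrically pseudo-subregular of order $r$ at $(0,0)$.

Without subanalyticity, we still have (d)$\Rightarrow$(a)$\Rightarrow$(b)$\Rightarrow$(c) and (a)$\Leftrightarrow$(e).

*Proof.* Any two $r$-realizations differ by an $r$-flat function. By Lemma 3.1, (K$_r$) therefore holds for all of them or for none. Thus, (a) implies (e), see (2.2), and it implies (b) by Theorem 3.4. Clearly, (b) implies (c).

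The Taylor polynomial $g_T$ of $g$ is a smooth $r$-realization, and adding a strongly $r$-flat function to it gives another $r$-realization. If (a) fails, then Theorem 3.7, applied to $g_T$, shows that (d) and (e) fail.

Finally, $\mathcal F_{g_T}$ is closed. It is convex for $r=1$, and it is subanalytic whenever $D$ is. In both cases, it is triangulable at $0$, so (c) implies (d). ∎

For $r=1$, the equivalence of (a) and (e) is in essence due to Gfrerer [2011].

**Remark 4.2.**

(a) Theorem 4.1 becomes false for Gfrerer's pseudo-coderivative, which is obtained by replacing $\|x_k\|^\gamma v_k$ with $\|x_k\|v_k$ in Definition 2.1. Consider $g(x):=(x_1^2,x_2^2,x_1x_2)$ on $\mathbb R^2$ and $D:=\{0\}$, as in [Benko and Mehlitz 2024, Example 3.15]. Since $\|g(x)\|\geq\|x\|^2/2$, condition (K$_2$) holds. Gfrerer's kernel is nontrivial in each direction because $g(x)=o(\|x\|)$ and $\nabla g(x)^*$ is never injective.

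(b) Strongly equivalent sets have the same tangent cone at $0$. Moreover, given a $C^r$ objective function $\varphi$, $r\geq2$, we may apply Theorem 4.1 to $(\varphi-\varphi(0),g)$ and $\mathbb R_-\times D$. This characterizes determinacy of the lower level set. If the criterion holds for this system, then $0$ is a strict local minimizer exactly if it remains one after all data are replaced with their Taylor polynomials.

For analytic data, we can decide whether some order is sufficient.

**Corollary 4.3.** Let $g$ be analytic and $D$ subanalytic. Then $\mathcal F_g$ is $r$-determined for some $r$ if and only if Robinson's constraint qualification holds at all nonzero feasible points near $0$.

*Proof.* Necessity follows from Theorem 4.1 and (3.2) with $z:=g(x)$. For sufficiency, consider, for small $\varepsilon>0$, the compact set
$$\Sigma:=\{(x,z,\lambda)\mid\|x\|\leq\varepsilon,\ z\in D\cap\mathbb B_1(g(0)),\ \lambda\in\mathcal N_D(z)\cap\mathbb S_{\mathbb Y}\}.$$
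It is subanalytic because normality can be tested on $D\cap\mathbb B_2(g(0))$.

We use the Łojasiewicz inequality [Bierstone and Milman 1988, Theorem 6.4]. It states that continuous subanalytic functions $f_1,f_2$ on a compact set with $f_1^{-1}(0)\subset f_2^{-1}(0)$ satisfy $|f_1|\geq c|f_2|^N$ for some $c>0$ and $N\in\mathbb N$. By assumption, it yields
$$\|g(x)-z\|+\|\nabla g(x)^*\lambda\|\geq c\|x\|^N\quad\text{on }\Sigma.$$
This excludes (3.1) for $\gamma:=N+1$, and Theorem 4.1 applies. ∎

### 4.2 On the role of the assumptions

Our first example shows that the homeomorphisms cannot be replaced with diffeomorphisms. It also shows that Theorem 4.1 cannot be obtained by applying Kuo's theorem to the active constraints.

**Example 4.4.** On $\mathbb R^3$, let $q(x):=x_1^2+x_2^2-x_3^2$, $g:=(q,q)$, and $D:=\mathbb R^2_-$. For $\lambda\in\mathbb R_+^2$, we have $\|\nabla g(x)^*\lambda\|\geq2\|x\|\|\lambda\|$, so $\mathcal F_g$ is 2-determined. The origin is degenerate, and the active gradients are linearly dependent at every boundary point.

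Away from $0$, the set $\mathcal F_g$ has a smooth boundary. For each $N\geq2$, however, the feasible set of $(q,q+x_1x_3^N)$ has an edge through the points $(0,t,t)$, $t\neq0$. Hence, no local diffeomorphism relates the two sets.

Convexity of $D$ is essential, even under metric regularity.

**Example 4.5.** In both examples below, $\mathcal N_D(0)\cap\ker\nabla g(0)^*=\{0\}$. Hence, $\Phi_g$ is metrically regular at $(0,0)$, and (K$_\gamma$) holds for all $\gamma\geq1$. Nevertheless, $\mathcal F_g$ is not $r$-determined for any $r$.

(a) Let $D:=\mathcal C\times\mathcal C$ with the complementarity set $\mathcal C:=\{(a,b)\in\mathbb R_+^2\mid ab=0\}$. On $\mathbb R^4$, set
$$g(x):=(x_1,x_2,x_3,x_1+x_2-x_3).$$
The kernel of $\nabla g(0)^*$ is spanned by $(1,1,-1,-1)$, and $(1,1)\notin\mathcal N_{\mathcal C}(0)$. Parametrize $\mathcal C$ by $s\mapsto(\max(s,0),\max(-s,0))$. Then $\mathcal F_g$ becomes $\{(s_1,s_2,x_4)\mid|s_2|=|s_1|\}$, which consists of four half-planes glued along a line. Adding $x_4^N$ to the last component of $g$ gives $\{|s_2|=|s_1|+x_4^N\}$. For odd $N$, this is homeomorphic to a plane.

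(b) The set $D:=\{y\in\mathbb R^2\mid|y_2|\leq y_1^2\}$ is prox-regular. For $g(x):=(0,x_1)$ on $\mathbb R^2$, the feasible set is a line. For $(x_2^N,x_1)$, it is the two-dimensional set $\{|x_1|\leq x_2^{2N}\}$.

Finally, (c) does not imply (a) in Theorem 4.1 for arbitrary convex sets.

**Example 4.6.** Let $\omega(s):=(1+\cos s)\cos s$. Define $f(0):=0$ and $f(t):=t^2(1+\varepsilon\omega(\ln|t|))$ for $t\neq0$. For small $\varepsilon>0$, the function $f$ is convex. Set $D:=\operatorname{epi}f$ and $g(t):=(t,t^2)$. A point $t\neq0$ is feasible exactly if $\omega(\ln|t|)\leq0$.

Per period, $\omega$ has two simple zeros and one double zero, at which $\omega''=-1$. The double zeros give degenerate points accumulating at $0$, so (K$_2$) fails.

For any 2-realization $\tilde g$, the function
$$s\mapsto\frac{f(\tilde g_1(t))-\tilde g_2(t)}{\varepsilon t^2}-\omega(s),\qquad t:=\pm e^s,$$
tends to zero with its first two derivatives as $s\to-\infty$. Thus, the simple zeros persist, and strict concavity persists near the double zeros. Each period far enough to the left contributes one or two compact intervals of positive length to $\mathcal F_{\tilde g}$. On either side of $0$, this set is therefore a sequence of disjoint intervals converging to $0$. All such sets are locally homeomorphic, so $\mathcal F_g$ is 2-determined.

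## 5 The case $\gamma:=2$

Throughout the section, $g$ is a $C^2$ constraint function.

### 5.1 The pseudo-coderivative of conic constraint mappings

Let $D:=K$ be a closed, convex cone, and let $g(0)=0$. We set
$$A:=\nabla g(0),\qquad B:=\nabla^2g(0),\qquad\mathcal L:=A^{-1}K,\qquad\mathcal R:=\operatorname{cl}(K+\operatorname{Im}A).$$
Note that $\mathcal L^\circ=\operatorname{cl}(A^*K^\circ)$ and $\mathcal R^\circ=K^\circ\cap\ker A^*$.

**Theorem 5.1.** For all $u\in\mathbb S_{\mathbb X}$ and $v,y^*\in\mathbb Y$, we have
$$D_2^*\Phi_g((0,0);(u,v))(y^*)=\begin{cases}B[u,\cdot]^*y^*+\mathcal N_{\mathcal L}(u)&\text{if }y^*\in\mathcal N_{\mathcal R}\bigl(\tfrac12B[u,u]-v\bigr),\\ \emptyset&\text{otherwise.}\end{cases}$$

*Proof.* Given $x^*\in\mathbb X$, set $w:=\frac12B[u,u]-v$ and $p:=x^*-B[u,\cdot]^*y^*$.

[$\subset$] Take the sequences from Definition 2.1, and write $x_k=t_ku_k$ with $t_k:=\|x_k\|$. By (2.3) and Taylor expansion,
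$$z_k:=g(x_k)-t_k^2v_k=t_kAu_k+t_k^2(w+o(1))\in K,$$
$$y_k^*\in K^\circ,\qquad\langle y_k^*,z_k\rangle=0,\qquad A^*y_k^*/t_k\to p.$$
Hence, $u\in\mathcal L$, $w\in\mathcal R$, $p\in\mathcal L^\circ$, and $y^*\in\mathcal R^\circ$. Dividing the orthogonality relation by $t_k^2$ and passing to the limit gives $\langle p,u\rangle+\langle y^*,w\rangle=0$. Both terms are nonpositive, so both vanish. This means $p\in\mathcal N_{\mathcal L}(u)$ and $y^*\in\mathcal N_{\mathcal R}(w)$.

[$\supset$] Let $p\in\mathcal N_{\mathcal L}(u)$ and $y^*\in\mathcal N_{\mathcal R}(w)$. We first construct approximate normals, and then correct them in the manner of Brøndsted and Rockafellar [1965].

Given $\varepsilon>0$, choose $s\in\mathbb X$, $a\in K$, and $z^*\in K^\circ$ with
$$\|w+As-a\|\leq\varepsilon,\qquad\|A^*z^*-p\|\leq\varepsilon.$$
For $t>0$, set
$$u_t:=u+ts,\qquad z_t:=tAu+t^2a\in K,\qquad y_t^*:=y^*+tz^*\in K^\circ,$$
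$$v_t:=\frac{g(tu_t)-z_t}{t^2},\qquad x_t^*:=\frac{\nabla g(tu_t)^*y_t^*}{t},\qquad\delta_t:=-\frac{\langle y_t^*,z_t\rangle}{t^2}\geq0.$$
Using $A^*y^*=0$ and $\langle y^*,w\rangle=\langle p,u\rangle=0$, we find, as $t\downarrow0$,
$$v_t\to v+(w+As-a),\qquad x_t^*\to x^*+(A^*z^*-p),$$
$$\delta_t\to\langle y^*,w+As-a\rangle+\langle p-A^*z^*,u\rangle\leq\varepsilon(\|y^*\|+1).$$
A diagonal choice gives $t_k\downarrow0$ and corresponding elements $(u_k,v_k,x_k^*,y_k^*,\delta_k)\to(u,v,x^*,y^*,0)$.

Consider the rescaled graphs
$$\Sigma_k:=\{(u',v')\mid\|u'-u_k\|\leq1,\ g(t_ku')-t_k^2v'\in K\},$$
which contain $(u_k,v_k)$. For some $M>0$ independent of $k$, all $(u',v')\in\Sigma_k$ satisfy
$$0\geq\frac{\langle y_k^*,g(t_ku')-t_k^2v'\rangle}{t_k^2}\geq-\delta_k+\langle x_k^*,u'-u_k\rangle-\langle y_k^*,v'-v_k\rangle-M\|u'-u_k\|^2.$$
Therefore, the function
$$J_k(u',v'):=\langle x_k^*,u'-u_k\rangle-\langle y_k^*,v'-v_k\rangle-(M+1)\|u'-u_k\|^2-\|v'-v_k\|^2$$
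is bounded above on $\Sigma_k$ by $\delta_k-\|(u',v')-(u_k,v_k)\|^2$. As $J_k(u_k,v_k)=0$, it has a maximizer $(\hat u_k,\hat v_k)$ on $\Sigma_k$ within distance $\sqrt{\delta_k}$ of $(u_k,v_k)$.

The gradient $(\hat x_k^*,-\hat y_k^*)$ of $J_k$ at this point is a regular normal to $\Sigma_k$ and converges to $(x^*,-y^*)$. For large $k$, the ball constraint is inactive. Undoing the scaling gives
$$(\hat x_k^*,-\hat y_k^*/t_k)\in\widehat{\mathcal N}_{\operatorname{gph}\Phi_g}(t_k\hat u_k,t_k^2\hat v_k).$$
Since $\hat u_k\to u$, $\|\hat u_k\|\to1$, and $\hat v_k\to v$, Definition 2.1 yields the claim. ∎

### 5.2 Applications

Recall from [Bonnans and Shapiro 2000] that $D$ is *$C^2$-reducible* at $g(0)$ to a closed, convex cone $K$ in a Euclidean space $\mathbb W$ if $D$ coincides near $g(0)$ with $\Xi^{-1}(K)$ for a $C^2$ submersion $\Xi$ with $\Xi(g(0))=0$. Convex polyhedra, second-order cones, semidefinite cones, and their products have this property at each point, and they are subanalytic.

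**Corollary 5.2.** Let $D$ be subanalytic and $C^2$-reducible at $g(0)$ to $K$. Define $A$, $B$, $\mathcal L$, and $\mathcal R$ as above for the function $\Xi\circ g$. Then $\mathcal F_g$ is 2-determined if and only if each $u\in\mathcal L\cap\mathbb S_{\mathbb X}$ with $B[u,u]\in\mathcal R$ satisfies
$$\operatorname{Im}A+B[u,\mathcal L]-K=\mathbb W. \tag{5.1}$$

*Proof.* We first check that (K$_2$) is the same condition for $(g,D)$ and for $(\Xi\circ g,K)$. Since $\Xi$ is Lipschitz and metrically regular near $g(0)$, points $z_k\in D$ with $\|g(x_k)-z_k\|=o(\|x_k\|^2)$ correspond, via $z_k'=\Xi(z_k)$, to points $z_k'\in K$ with $\|\Xi(g(x_k))-z_k'\|=o(\|x_k\|^2)$. Normals correspond via $\lambda_k=\nabla\Xi(z_k)^*\lambda_k'$ and have comparable norms. For bounded normals,
$$\nabla(\Xi\circ g)(x_k)^*\lambda_k'-\nabla g(x_k)^*\lambda_k=O(\|g(x_k)-z_k\|)=o(\|x_k\|).$$
Thus, Lemma 3.1(b) is unaffected by the reduction.

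By Theorem 5.1, the kernel in direction $u$ is empty unless $u\in\mathcal L$ and $B[u,u]\in\mathcal R$. For such $u$, it consists of all $y^*$ with
$$y^*\in\mathcal R^\circ,\qquad-B[u,\cdot]^*y^*\in\mathcal L^\circ,\qquad\langle y^*,B[u,u]\rangle=0.$$
The first two conditions give opposite inequalities for $\langle y^*,B[u,u]\rangle$, so the third is redundant. They say that $y^*$ is nonnegative on the convex cone on the left of (5.1). A convex cone in $\mathbb W$ has a trivial polar exactly if it equals $\mathbb W$. It remains to apply Theorem 4.1. ∎

Condition (5.1) is the directional 2-regularity of Arutyunov et al. [2008], imposed on the reduced system. By Theorem 4.1, its validity in the indicated directions is also necessary and sufficient for pseudo-subregularity of order two of all 2-realizations.

Let us specify the result for semidefinite programming. Let $D:=\mathcal S_m^+$, and choose an orthonormal basis in which $g(0)=\operatorname{diag}(\Lambda,0)$ with $\Lambda$ positive definite and a zero block of size $\ell$. The Schur complement $\Xi(Z):=Z_{22}-Z_{21}Z_{11}^{-1}Z_{12}$ reduces $D$ to $\mathcal S_\ell^+$. With $N(u):=[\nabla g(0)u]_{12}$, we obtain
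$$Au=[\nabla g(0)u]_{22},$$
$$B[u,u']=[\nabla^2g(0)[u,u']]_{22}-N(u)^\top\Lambda^{-1}N(u')-N(u')^\top\Lambda^{-1}N(u).$$
Hence, Corollary 5.2 decides from $g(0)$, $\nabla g(0)$, and $\nabla^2g(0)$ whether these data determine the local topology of a nonlinear semidefinite feasible set.

## 6 Concluding remarks

We have identified the kernel condition of Benko and Mehlitz as the exact criterion for finite determinacy of feasible sets $g^{-1}(D)$ with $D$ closed, convex, and subanalytic. If it holds, all realizations of the Taylor polynomial have strongly equivalent feasible sets and satisfy an error bound of the corresponding order. If it fails, some realization has a feasible set which cannot be triangulated, and some realization is not pseudo-subregular of any order. For order two and reducible sets, the criterion amounts to 2-regularity in an explicit cone of directions.

Two cases are not covered. Example 4.5 shows that determinacy of complementarity constraints requires a different criterion. Furthermore, our necessity proof uses realizations of class $C^r$, and we have not characterized determinacy within smoother classes.

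## A Missing proofs

*Proof of Lemma 3.2.* If $y\notin D_2$, let $z$ be its projection onto $D_2$. Then $\|y-z\|=\psi(y)$, and the gradient $\xi$ of $\psi$ at $y$ is a unit normal at $z$. From $\beta\xi\in D_2$, we get $\langle\xi,z\rangle\geq\beta$.

If $y\in\operatorname{int}D_2$, then $1/2\leq\rho(y)<1$, and we set $z:=y/\rho(y)$. This gives $\|y-z\|\leq2\|y\||\psi(y)|$. By homogeneity, $\partial^c\psi(y)=\partial\rho(y)=\partial\rho(z)$. Each element $\xi$ of this set satisfies $\langle\xi,z\rangle=1\geq\beta$ and $\langle\xi,\cdot\rangle\leq1$ on $D_2$, so it is normal at $z$.

If $y$ is a boundary point, set $z:=y$. The boundary of $D_2$ is a null set. By [Clarke 1983, Theorem 2.5.1], $\partial^c\psi(y)$ is therefore the convex hull of the limits of gradients at points $y_k\to y$ off the boundary. The points $z_k$ associated with $y_k$ above converge to $y$. Hence, all these limits belong to the convex set $\{\xi\in\mathcal N_{D_2}(y)\mid\langle\xi,y\rangle\geq\beta\}$. ∎

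*Proof of Lemma 3.5.* Let $\mathbb B$ be a small closed ball around $0$, and fix $0<\nu<1/(2L)$. Consider the Moreau envelope
$$e(y):=\min_{w'\in\mathbb B}\Bigl\{f(w')+\frac1{2\nu}\|w'-y\|^2\Bigr\}.$$
By strong convexity, the minimizer $P(y)$ is unique and Lipschitz in $y$, and $e$ has the gradient $(y-P(y))/\nu$. From $0\in\partial^cf(0)$, we get $P(0)=0$.

By Rademacher's theorem, there are arbitrarily small $y$ at which this gradient is differentiable. Fix such a point, and let $T$ be the derivative there, which is symmetric. Set
$$w:=P(y)\in\operatorname{int}\mathbb B,\qquad\xi:=(y-w)/\nu,\qquad f_1(s):=f(w+s)-f(w)-\langle\xi,s\rangle.$$
Completing the square shows
$$\min_{s'\in\mathbb B-w}\Bigl\{f_1(s')+\frac1{2\nu}\|s'-s\|^2\Bigr\}=e(y+s)-e(y)-\langle\xi,s\rangle=\tfrac12\langle Ts,s\rangle+o(\|s\|^2), \tag{A.1}$$
and the minimum is attained at
$$S(s):=P(y+s)-w=s-\nu Ts+o(\|s\|).$$

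Let $\mathbb E_+$ be spanned by the eigenvectors of $T$ with positive eigenvalues, and set $\mathbb E_-:=\mathbb E_+^\perp$. Choosing $s':=s$ in (A.1), we find $\alpha>0$ with $f_1(s)\geq\alpha\|s\|^2$ for all small $s\in\mathbb E_+$.

For small $s\in\mathbb E_-$, (A.1) gives $f_1(S(s))\leq o(\|s\|^2)$. The expansion of $S$ gives $\langle S(s),s\rangle\geq\|s\|^2/2$, and hence $\|S(s)\|\geq\|s\|/2$.

Consequently, $\tilde f:=f_1-\delta\|\cdot\|^2$ satisfies (3.6) for every $\delta\in(0,\alpha)$. The corresponding polynomial is
$$Q:=-f(w)-\langle\xi,\cdot-w\rangle-\delta\|\cdot-w\|^2.$$
Both $Q$ and $w$ are arbitrarily small if $y$ and $\delta$ are. ∎
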